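# When is the Schrödinger potential bounded?

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for Schrödinger bridges started from Gaussian noise are usually proved for potentials that are bounded from above. We ask when the true potential has this property and how large it can be otherwise. For an isotropic Ornstein–Uhlenbeck reference and any time horizon, we find three sharp thresholds on the tail variance of the target. We then consider targets whose density is at most $C$ times that of the uncontrolled process, with no smoothness, convexity or lower bound. Their potentials can be unbounded, but they grow at most polynomially, with an explicit degree that equals $\log C/(2bT)$ in the stationary case. We determine their largest possible value at every point up to dimension-free constants. At the critical tail, boundedness is decided by a Dini integral.

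## 1 Introduction

Let $\rho_0$ be the standard Gaussian density on $\mathbb R^d$, and let $\mathsf q(y\,|\,x)$ be the transition density over $[0,T]$ of the reference process
$$\mathrm dX^0_t=b(m-X^0_t)\,\mathrm dt+\Sigma^{1/2}\mathrm dW_t,\qquad X_0^0\sim\rho_0,$$
where $b>0$ and $\Sigma\succ0$. The Schrödinger bridge from $\rho_0$ to a target density $\rho_T^*$ is a Doob transform of $X^0$ [Dai Pra, 1991]. It is determined by the potential $\nu_T=e^{\psi^*}$, which solves
$$\rho_T^*(y)=\nu_T(y)\int\frac{\mathsf q(y\,|\,x)\,\rho_0(x)}{\int \mathsf q(z\,|\,x)\,\nu_T(z)\,\mathrm dz}\,\mathrm dx. \tag{1}$$

In *Sample complexity of Schrödinger potential estimation* [Anonymous, 2025], $\psi^*$ is estimated over a class of functions satisfying
$$-\Lambda\|\Sigma^{-1/2}(y-m)\|^2-M\leqslant\psi(y)\leqslant M,\qquad \mathcal T_\infty\psi=0, \tag{2}$$
where $\mathcal T_\infty$ is the mean under $\mathcal N(m,\Sigma/(2b))$. The oracle inequality of that paper covers all bounded sub-Gaussian targets. Its realizable rate and its bound on the approximation error, however, require $\psi^*$ itself to obey (2), and this is checked only for certain Gaussian targets. We study the question that this leaves: *which targets have a bounded potential, and how large can the potential be?*

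**Contribution**

- We find three sharp thresholds on the tail variance (Theorem 1). Below the first, every bounded density has a bounded potential. Below the second, every density dominated by a multiple of the uncontrolled one does. Above the third, no target does.
- For a bounded density ratio, we show that the worst-case value of $\nu_T(y)$ is of order $C^{k(y)}$, where $k(y)$ is a mixing time (Theorem 2). The constants do not depend on $d$.
- At the second threshold, we compute $\psi^*$ up to a bounded error for slowly varying ratios, and we prove a sharp integral test (Theorem 3).
- We verify (2) with $M$ of order $d$ under two-sided Gaussian envelopes (Corollary 1).

**Paper structure** Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the results, and Section 5 explains the method. Complete proofs are in the appendices.

## 2 Related work

**Boundedness in statistical analyses** Boundedness of the true potential is a hypothesis in [Puchkin et al., 2026] and [Patarusau et al., 2026]. Puchkin et al. [2025] obtain approximation rates by bounded potentials. They need a compactly supported source and a smooth target lying between two Gaussian envelopes narrower than the transition kernel. For a Gaussian source, the criteria we know in this literature concern Gaussian targets, where closed forms exist [Janati et al., 2020]. Appendix E of [Anonymous, 2025] gives a sufficient condition. Patarusau et al. [2026] give the exact condition for an isotropic Gaussian factor, which is the Gaussian case of our second threshold.

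**General estimates** Potentials are bounded when both marginals have bounded densities and compact supports [Gigli and Tamanini, 2021]. For sub-Gaussian marginals, the entropic potentials grow at most quadratically [Mena and Niles-Weed, 2019]. Convexity-type assumptions on the marginals give second-order bounds [Chewi and Pooladian, 2022, Conforti, 2024]. On unbounded supports these results control $\psi^*$ at the scale $\|y\|^2$. Theorems 2 and 3 resolve it at the scale $\log\|y\|$ and below.

**Tools** Monotonicity of the Schrödinger system goes back to Fortet [1940]. Our Lemma 2 is a non-compact form of the comparison principles of Berry et al. [2013] and Léger and Sylvestre [2025]. Hypercontractivity is a classical way to bound eigenfunctions [Davies and Simon, 1984]. The doubly exponential decay in Corollary 1 has a linear counterpart for the Ornstein–Uhlenbeck operator [Cianchi et al., 2023].

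## 3 Preliminaries and notations

**Standard coordinates** Put $\Sigma_T=(1-e^{-2bT})\Sigma/(2b)$ and $\Gamma=e^{-2bT}I+\Sigma_T$. The uncontrolled density $\rho^0_T$ of $X_T^0$ is that of $\mathcal N((1-e^{-bT})m,\Gamma)$. Replace the terminal variable $y$ by $\Gamma^{-1/2}(y-(1-e^{-bT})m)$. Both marginals of the reference then become the standard Gaussian density $\gamma$, and the transition operator becomes
$$Pf(x)=\int p(x,y)f(y)\,\mathrm dy=\mathbb Ef\big(Ax+(I-A^2)^{1/2}Z\big),\qquad A=e^{-bT}\Gamma^{-1/2},\quad Z\sim\gamma .$$
The function $\gamma(x)p(x,y)$ is symmetric. Let $0<\underline\lambda\leqslant\lambda<1$ be the extreme eigenvalues of $A$. In the stationary case $\Sigma=2bI$, $m=0$, we have $\lambda=e^{-bT}$.

The operator $K=P^2$ describes a trip from time $T$ back to time $0$ and forward again. After $k$ such trips from $y$, the position has law $\mathcal N(A^{2k}y,I-A^{4k})$.

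**The equation for the potential** Call a measurable $G:\mathbb R^d\to[0,\infty)$ *admissible* if $0<PG<\infty$ everywhere. Set
$$V[G]=\frac1{P(1/PG)},\qquad r[G]=\frac G{V[G]}.$$
The terminal density produced by the potential $G$ is $r[G]\gamma$. We write $g$ for $\nu_T$ and $r$ for $\rho_T^*/\rho_T^0$ in standard coordinates, and $\rho=r\gamma$. Then (1) reads
$$g=r\,V[g]. \tag{3}$$
All targets are assumed to have a finite second moment. Equation (3) then has a solution, unique up to a factor [Nutz, 2021, Theorem 4.2]. This solution is admissible, because a Laplace transform that is finite almost everywhere is finite everywhere.

**Hypercontractivity** Let $\|\cdot\|_q$ be the norm of $L_q(\gamma)$. For measurable $F>0$ and $q>1$,
$$\|KF\|_{1+(q-1)/\lambda^4}\leqslant\|F\|_q,\qquad \Big\|\frac1{P(1/F)}\Big\|_{2/\lambda^2-1}\leqslant\|F\|_1. \tag{4}$$
The first inequality is due to Nelson [1973] and also holds for $F\geqslant0$. The second is the reverse inequality of Borell [1982] with exponents $-1$ and $1-2/\lambda^2$; see also [Mossel et al., 2013]. Both extend from $\lambda I$ to $A$ by Jensen's inequality, since $P$ is the composition of the operators with matrices $A/\lambda$ and $\lambda I$.

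**Other notations** Inequalities between densities or potentials hold almost everywhere. "Far out" means outside some ball. Unless stated otherwise, $c>0$ denotes a constant that may change from line to line and may depend on the model and the target.

## 4 Main results

Define the *tail variance* of $Y\sim\rho_T^*$, in the original coordinates, by
$$s(\rho_T^*)=\limsup_{\|t\|\to\infty}\frac{2\log\mathbb Ee^{t^\top Y}}{\|t\|^2}.$$
If the target has variance proxy $\mathtt v^2$, that is, $\mathbb Ee^{t^\top Y}\leqslant e^{\mathtt v^2\|t\|^2/2}$ for all $t$, then $s(\rho_T^*)\leqslant\mathtt v^2$.

**Theorem 1.** *Let $\Sigma_T=\sigma_T^2I$, and define $s_1<s_2<s_3$ by*
$$s_1=e^{-2bT}-\sigma_T^2,\qquad s_2=e^{-2bT}+\sigma_T^2,\qquad s_3=\begin{cases}4e^{-2bT},&\sigma_T^2\leqslant2e^{-2bT},\\[2pt] \sigma_T^4/(\sigma_T^2-e^{-2bT}),&\text{otherwise.}\end{cases}$$

*(a) If $\rho_T^*$ is bounded and $s(\rho_T^*)<s_1$, then $\nu_T$ is bounded. For every $\mathtt v^2>s_1\vee0$, some bounded density with variance proxy $\mathtt v^2$ has an unbounded potential.*

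*(b) If $\rho_T^*/\rho_T^0$ is bounded and $s(\rho_T^*)<s_2$, then $\nu_T$ is bounded. The conclusion can fail when $s(\rho_T^*)=s_2$.*

*(c) If $s(\rho_T^*)>s_3$, then $\nu_T$ is unbounded. Some target with $s(\rho_T^*)=s_3$ has a bounded potential.*

Part (a) applies to the targets considered in [Anonymous, 2025]. The long-horizon condition of that paper forces $s_1<0$. In that regime no variance proxy, however small, guarantees (2). Part (c) shows that a bounded potential can produce strictly heavier tails than the uncontrolled process has. This cannot happen for Gaussian targets.

From now on $\Sigma$ is arbitrary. For $C>1$ put
$$\alpha=\frac{\log C}{\log(1/\lambda^2)},\qquad N=C^2(1-\lambda^2)^{-\alpha/2},$$
$$e_k(y)=\|A^{2k}y\|^2+\operatorname{Tr}A^{8k},\qquad k(y)=\min\{k\geqslant1:e_k(y)\leqslant1/2\}.$$
By (6) below, $k(y)$ is a $\chi^2$ mixing time of the chain $K$ started at $y$.

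**Theorem 2.** *Let $r\leqslant C$. Then $g\in L_1(\gamma)$. Under the normalization $\|g\|_1=1$, the following statements hold.*

*(a) For all $q\geqslant1$,*
$$\|g\|_q\leqslant C^2\Big(1+\frac{\lambda^2q}{2(1-\lambda^2)}\Big)^{\alpha/2}.$$

*(b) We have $g(y)\leqslant2N\,C^{k(y)}$.*

*(c) For every $d$, $A$ and $y$, there is a target with $r\leqslant C$ whose normalized potential is at least $c\,C^{k(y)}$ in a neighbourhood of $y$. Here $c$ depends only on $C$ and $\lambda$.*

Write $D=\sqrt d+\|y\|^2$. The definition of $k(y)$ gives $\lambda^{-4k(y)}\leqslant4D/\lambda^4$, and also $\lambda^{-4k(y)}\geqslant D/2$ when $A=\lambda I$. Since $C^k=(\lambda^{-4k})^{\alpha/2}$, the worst-case size of $g(y)$ in the isotropic case is
$$\big(\sqrt d+\|y\|^2\big)^{\alpha/2},$$
up to factors depending only on $C$ and $\lambda$.

The next theorem describes the behaviour at the second threshold.

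**Theorem 3.** *(a) Let $\ell$ be Lipschitz, with $\ell(0)=0$ and $\|\nabla\ell(y)\|\leqslant c(1+\|y\|)^{-\varepsilon}$ for some $\varepsilon>0$. Put*
$$\Phi(y)=\sum_{k\geqslant0}\ell(A^{2k}y).$$
*If $r$ is locally bounded and $\log r\leqslant\ell$ far out, then $\log g\leqslant\Phi+c$. If $1/r$ is locally bounded and $\log r\geqslant\ell$ far out, then $\log g\geqslant\Phi-c$.*

*In (b) and (c), let $\omega:[0,\infty)\to[0,\infty)$ be non-increasing and $J=\int_1^\infty\omega(t)\,\mathrm dt/t$.*

*(b) Suppose that $J<\infty$, that $r$ is bounded, and that $r$ or $Pr$ is at most $1+\omega(\|\cdot\|)$ far out. Then $g$ is bounded.*

*(c) Suppose that $J=\infty$, that $1/r$ is locally bounded, and that $r\geqslant1+\omega(\|\cdot\|)$ far out. Then $g(y)\to\infty$ as $\|y\|\to\infty$.*

When both halves of (a) apply, the potential is bounded if and only if $\Phi$ is bounded from above.

For example, consider the stationary case and
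$$\rho_T^*=\theta\,\mathcal N(0,I)+(1-\theta)\,\mathcal N(0,sI),\qquad 0<s<1,\quad 0<\theta<(1-s^{d/2})^{-1}.$$
This is a positive, smooth, centered density, and $r\to\theta$ at a Gaussian rate. Part (a) gives
$$\nu_T(y)\asymp(1+\|y\|)^{\log\theta/(2bT)}. \tag{5}$$
For $\theta>1$ the potential is unbounded at every horizon, although $r$ may be uniformly as close to $1$ as we like. This also shows that the exponent of $q$ in Theorem 2(a) is optimal. For $\theta<1$ the target is a two-component Gaussian mixture whose potential has a power-law tail.

**Corollary 1.** *(a) Suppose that $-H(d+\|y\|^2)\leqslant\log r(y)\leqslant Hd-\eta\|y\|^2$ for some $H,\eta>0$. Then $\psi^*$, after centering, satisfies (2) with $\Lambda\leqslant c$ and $M\leqslant c(d+\|m\|^2)$. Here $c$ depends only on $H,\eta,\lambda,b,T$.*

*(b) Under the conditions of Theorem 2, the terminal density $\rho_M$ produced by $g\wedge e^M$ satisfies*
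$$\mathsf{KL}(\rho,\rho_M)\leqslant C\exp\big(-c\,e^{2M/\alpha}\big)\qquad\text{for }M\geqslant M_0,$$
*where $c$ and $M_0$ depend only on $C$ and $\lambda$.*

The order $d$ in (a) cannot be improved, because $\psi^*$ is a sum of $d$ identical terms for a product model. By (b), clipping at the level $\frac\alpha2\log\log n+\mathcal O(1)$ costs at most $1/n$, in any dimension.

Our results also verify the boundedness hypothesis of Patarusau et al. [2026] in an explicit range. Their target is a low-dimensional signal plus $\mathcal N(0,\sigma_{\rm data}^2I)$ noise. If the signal has tail variance $\tau^2$ and $\tau^2+\sigma^2_{\rm data}<s_2$, then (7) below and Theorem 1(b) show that $\nu_T$ is bounded. For a bounded signal, this is the strict form of the condition that they show to be necessary.

## 5 Proof sketch

We rely on two lemmas, both proved in Appendix E.

**Lemma 1.** *Let $G$ be admissible and $B=A^2(I-A^2)^{-1}$.*

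*(i) The function $PG$ is continuous, and $1/PG(x)\leqslant c\exp(x^\top Bx/2+c\|x\|)$.*

*(ii) The function $V[G]$ is positive, finite and continuous. The map $V$ is monotone and homogeneous of degree one.*

*(iii) We have $1/K(1/G)\leqslant V[G]\leqslant KG$.*

**Lemma 2.** *(i) Let $G_1,G_2$ be admissible and $r[G_1]\leqslant r[G_2]$ far out. If $G_1$ is at most a multiple of $G_2$ on each ball, then $G_1\leqslant cG_2$ on $\mathbb R^d$.*

*(ii) Let $U>0$ be continuous with $P(1/U)<\infty$. If $P\big(r/P(1/U)\big)\leqslant U$ far out, then $g\leqslant c\,r/P(1/U)$.*

**Step 1: barriers.** Lemma 2 requires no prior knowledge of the growth of $g$. The choices $U=\gamma$ and $U=1$ give the thresholds $s_1$ and $s_2$. Slowly varying barriers give Theorem 3.

**Step 2: removing the dimension.** The constants in Lemma 2 are not effective. In Theorem 2 we use that lemma only to show that $g$ is integrable. The inequalities (4) then yield explicit moment bounds.

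**Step 3: mixing.** Each trip of the chain $K$ costs at most a factor $C$, and after $k(y)$ trips the moment bounds apply. Before that time the chain stays in a set of small Gaussian measure, and a suitable target makes it pay the full factor at almost every trip. To quantify this, let $\mu_k$ be the density of $\mathcal N(A^{2k}y,I-A^{4k})$. Then
$$\int\sqrt{\mu_k\gamma}\leqslant e^{-e_k(y)/16},\qquad\text{and}\qquad\int\frac{\mu_k^2}\gamma\leqslant e^{e_k(y)}\quad\text{if }\lambda^{8k}\leqslant\tfrac12. \tag{6}$$
Indeed, both integrals factorize in an eigenbasis of $A$. For $\mathcal N(a,1-s)$ on the line, they equal
$$\Big(1-\frac{s^2}{(2-s)^2}\Big)^{1/4}e^{-a^2/(8-4s)}\qquad\text{and}\qquad(1-s^2)^{-1/2}e^{a^2/(1+s)}.$$

## A Proof of Theorem 1

Here $A=\lambda I$. Put $\sigma^2=1-\lambda^2$ and $\beta=\lambda^2/\sigma^2$. Passing to standard coordinates divides tail variances by $s_2$, so the three thresholds become
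$$\lambda^2-\sigma^2,\qquad1,\qquad\bar s=\begin{cases}4\lambda^2,&\beta\geqslant1/2,\\ \sigma^4/(\sigma^2-\lambda^2),&\beta<1/2.\end{cases}$$
For $Y\sim\rho$ and any $s'>s(\rho)$, we have $\mathbb Ee^{t^\top Y}\leqslant ce^{s'\|t\|^2/2}$ for all $t$.

**Step 1: sufficiency in (a).** For all $t$ and $z$, we have $-\|Y-z\|^2/(2\sigma^2)\leqslant t^\top(Y-z)+\sigma^2\|t\|^2/2$. Exponentiating, taking expectations and optimizing over $t$ gives
$$\mathbb Ee^{-\|Y-z\|^2/(2\sigma^2)}\leqslant c\,e^{-\|z\|^2/(2(s'+\sigma^2))}. \tag{7}$$
Choose $s'<\lambda^2-\sigma^2$ and $z=\lambda x$. Then $P\rho(x)=o(\gamma(x))$ as $\|x\|\to\infty$.

By symmetry of $\gamma(x)p(x,y)$,
$$P(1/\gamma)(y)=\frac1{\gamma(y)}\int p(x,y)\,\mathrm dx=\frac{\lambda^{-d}}{\gamma(y)},$$
so $r/P(1/\gamma)=\lambda^d\rho$. Lemma 2(ii) with $U=\gamma$ yields $g\leqslant c\rho$.

**Step 2: sharpness in (a).** In the original coordinates, take the uniform law on the union of the balls with centers $\pm(j,0,\dots,0)$ and radii $e^{-j^3}$, $j\geqslant1$. It is symmetric and sub-Gaussian, so after a dilation it has variance proxy $\mathtt v^2$. Let $\rho_T^*$ be its equal-weight mixture with $\mathcal N(0,\mathtt v^2I)$. This density is bounded and has variance proxy $\mathtt v^2$. It is also bounded away from zero on an unbounded open set.

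Choose $\tau$ with $(\lambda^2-\sigma^2)\vee0<\tau<\mathtt v^2/s_2$, and let $G(y)=e^{-\|y\|^2/(2\tau)}$. Then $G\leqslant c\rho$. The function $PG(x)$ is proportional to $\exp(-\lambda^2\|x\|^2/(2\tau+2\sigma^2))$, so $\gamma/PG$ is Lebesgue integrable. Hence
$$\frac{\gamma(y)}{V[G](y)}=\int p(x,y)\frac{\gamma(x)}{PG(x)}\,\mathrm dx\to0\qquad\text{as }\|y\|\to\infty.$$
Thus $r[G]\gamma=o(G)$, and $r[G]\leqslant r$ far out. By (3) and Lemma 1(ii), $g$ is locally bounded away from zero. Lemma 2(i) therefore gives $G\leqslant cg$. It follows that $\rho/g=\gamma/V[g]\leqslant c\gamma/V[G]\to0$, so $g$ is unbounded.

**Step 3: part (b).** Choose $s'<1$. Then $\mathbb Ee^{\|Y\|^2/2}=\mathbb Ee^{Z^\top Y}<\infty$, where $Z\sim\gamma$ is independent of $Y$. This means that $r$ is Lebesgue integrable, so $Pr\to0$ at infinity by dominated convergence. Lemma 2(ii) with $U=1$ gives $g\leqslant cr$.

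For the second claim, take a positive continuous $r$ with $\int r\gamma=1$ that equals $2$ far out, and apply Theorem 3(c).

**Step 4: the bound in (c).** Suppose $g\leqslant1$. Under the bridge, $X\sim\gamma$, and the conditional density of $Y$ given $X=x$ is at most $p(x,\cdot)/Pg(x)$. Put $\theta=1\wedge(2\beta)^{-1}$. By Jensen's inequality,
$$\mathbb E[e^{t^\top Y}|\,x]\leqslant\big(\mathbb E[e^{t^\top Y/\theta}|\,x]\big)^\theta\leqslant Pg(x)^{-\theta}\exp\Big(\lambda t^\top x+\frac{\sigma^2\|t\|^2}{2\theta}\Big).$$
For every $\varepsilon>0$, Lemma 1(i) gives $Pg(x)^{-\theta}\leqslant c_\varepsilon e^{(\theta\beta+\varepsilon)\|x\|^2/2}$. Integrating against $\gamma$ and letting $\varepsilon\to0$, we obtain
$$s(\rho)\leqslant\frac{\lambda^2}{1-\theta\beta}+\frac{\sigma^2}\theta=\bar s.$$

**Step 5: sharpness in (c).** Let $a_j=j!$ and $E=\bigcup_{j\geqslant2}[a_j,a_j+1]$. Let $\rho$ be the terminal density produced by $g(y)=\mathbf 1_E(y_1)$. Put $\xi=(\lambda/\sigma^2)\wedge(2\lambda)^{-1}$.

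For $x_1\in[\xi a_j-1,\xi a_j]$, the distance from $\lambda x_1$ to $E$ is $(\lambda\xi+o(1))a_j$. Hence $Pg(x)\leqslant\exp(-(\lambda^2\xi^2+o(1))a_j^2/(2\sigma^2))$. Keeping only these starting points, we get
$$\mathbb P\big(Y_1\in[a_j,a_j+1]\big)\geqslant\exp\Big\{-\frac{a_j^2}2\Big(\xi^2+\frac{(1-\lambda\xi)^2-\lambda^2\xi^2}{\sigma^2}+o(1)\Big)\Big\}=\exp\Big\{-\frac{a_j^2}{2\bar s}(1+o(1))\Big\}.$$
Taking $t=(a_j/\bar s,0,\dots,0)$ gives $s(\rho)\geqslant\bar s$. Step 4 gives the opposite inequality. □

## B Proof of Theorem 2

**Step 1: integrability.** Choose an integer $n$ with $C\lambda^{4n}<1$, and let $U(x)=(1+\|x\|^2)^n$. By Jensen's inequality,
$$P\big(r/P(1/U)\big)\leqslant C\,KU\leqslant(C\lambda^{4n}+o(1))\,U\qquad\text{as }\|x\|\to\infty.$$
Lemma 2(ii) gives $g\leqslant c\,PU$, and $PU$ is a polynomial. We may therefore normalize $\|g\|_1=1$.

**Step 2: moments.** Let $q_0=2/\lambda^2-1$ and $q_j=1+(q_0-1)\lambda^{-4j}$. The second inequality in (4), with $F=Pg$, yields
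$$\|g\|_{q_0}\leqslant C\|V[g]\|_{q_0}\leqslant C\|Pg\|_1=C.$$
This proves (a) for $q\leqslant q_0$.

By (3) and Lemma 1(iii), $g\leqslant CKg$. The first inequality in (4) then gives $\|g\|_{q_j}\leqslant C^{j+1}$ by induction. For $q>q_0$, take the least $j$ with $q_j\geqslant q$. Then
$$\lambda^{-4(j-1)}<\frac{q-1}{q_0-1}\leqslant\frac{\lambda^2q}{2(1-\lambda^2)}.$$
Since $C^{j+1}=C^2(\lambda^{-4(j-1)})^{\alpha/2}$, part (a) follows. In particular, $\|g\|_2\leqslant N$.

**Step 3: the pointwise bound.** Iterate $g\leqslant CKg$, then apply the Cauchy–Schwarz inequality and (6). For every $k\geqslant1$ with $\lambda^{8k}\leqslant1/2$,
$$V[g](y)\leqslant Kg(y)\leqslant C^{k-1}K^kg(y)\leqslant N\,C^{k-1}e^{e_k(y)/2}. \tag{8}$$
The choice $k=k(y)$ is allowed, and together with (3) it proves (b).

**Step 4: a small set that contains the chain.** Fix $y$ and write $k=k(y)$. Since $e_{j+1}\leqslant\lambda^4e_j$, we have $e_j(y)\geqslant\frac12\lambda^{-4(k-1-j)}$ for $1\leqslant j<k$. Let $E_j=\{\mu_j>\gamma\}$. For these $j$, (6) gives
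$$\gamma(E_j)+\mu_j(E_j^c)=\int\mu_j\wedge\gamma\leqslant\delta_{k-j},\qquad\text{where }\delta_i=\exp\big(-\lambda^{-4(i-1)}/32\big).$$
Choose $i_0=i_0(C,\lambda)\geqslant1$ with $\sum_{i\geqslant i_0}\delta_i\leqslant1/(8N^2)$. Let $E$ be the union of the sets $E_j$, $1\leqslant j\leqslant k-i_0$, and of an open ball around $y$ of Gaussian measure at most $1/(8N^2)$. Then $\gamma(E)\leqslant1/(4N^2)$.

**Step 5: the extremal potential.** Define
$$h=\sum_{j\geqslant0}C^{-j}K^j\mathbf 1_{E^c},\qquad G=1/h.$$
The function $h$ is positive and bounded. Apply Lemma 1(i) to $\mathbf 1_{E^c}$, with $A^{2j}$ in place of $A$ and $j$ large. This shows that $G(z)\leqslant c\,e^{\|z\|^2/4}$, so $G$ is admissible.

We have $Kh=C(h-\mathbf 1_{E^c})$, so Lemma 1(iii) gives $r[G]\leqslant Kh/h\leqslant C$. Steps 1 and 2 therefore apply to the target $r[G]\gamma$, whose potential is $G$. Since $G\leqslant1$ outside $E$,
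$$\|G\|_1\leqslant1+\gamma(E)^{1/2}\|G\|_2\leqslant1+\tfrac12\|G\|_1<\infty.$$
Hence $\|G\|_1\leqslant2$.

Near $y$ we have $G=C/Kh$. The function $Kh$ is continuous, and
$$Kh(y)=\sum_{j\geqslant1}C^{1-j}\mu_j(E^c)\leqslant C^{1-k}\Big(\sum_{i\geqslant i_0}C^i\delta_i+\frac{C^{i_0}}{C-1}\Big).$$
The bracket is finite and depends only on $C$ and $\lambda$. This proves (c). □

## C Proof of Theorem 3

**Step 1: slowly varying potentials.** Let $\phi$ be Lipschitz with $\|\nabla\phi(y)\|\leqslant c(1+\|y\|)^{-\varepsilon}$. The increment $|\phi(z+w)-\phi(z)|$ is always at most $c\|w\|$. If $\|w\|\leqslant\|z\|/2$, it is at most $c\|w\|(1+\|z\|)^{-\varepsilon}$. Take $z=A^2y$ and average over $w\sim\mathcal N(0,I-A^4)$. This gives $Ke^{\pm\phi}(y)=e^{\pm\phi(A^2y)}(1+\mathcal O(\|y\|^{-\varepsilon}))$. By Lemma 1(iii),
$$\log r[e^\phi](y)=\phi(y)-\phi(A^2y)+\mathcal O(\|y\|^{-\varepsilon}). \tag{9}$$

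**Step 2: part (a).** Decrease $\varepsilon$ so that $\varepsilon\leqslant1$ and $\lambda^2\underline\lambda^{-2\varepsilon}<1$. The series for $\Phi$ converges because $\ell$ is Lipschitz and $\ell(0)=0$. Moreover,
$$\|\nabla\Phi(y)\|\leqslant c\sum_k\lambda^{2k}(1+\underline\lambda^{2k}\|y\|)^{-\varepsilon}\leqslant c(1+\|y\|)^{-\varepsilon}.$$
Let $\zeta(y)=(1+\|y\|)^{-\varepsilon/2}$ and $\phi_\pm=\Phi\mp\zeta$. Then (9) gives
$$\log r[e^{\phi_\pm}](y)=\ell(y)\pm\big(\zeta(A^2y)-\zeta(y)\big)+\mathcal O(\|y\|^{-\varepsilon}).$$
Far out, the bracket is at least a positive multiple of $\|y\|^{-\varepsilon/2}$. Hence $r[e^{\phi_-}]\leqslant e^\ell\leqslant r[e^{\phi_+}]$ far out.

By (3) and Lemma 1(ii), $g$ is comparable to $r$ on each ball. Both claims now follow from Lemma 2(i).

**Step 3: part (b).** Let $C=\sup r$. If $r\leqslant1+\omega(\|\cdot\|)$ far out, then
$$Pr(x)\leqslant1+\omega(\underline\lambda\|x\|/2)+C\,\mathbb P(\|Z\|>\underline\lambda\|x\|/2)$$
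far out. The right-hand side is again an envelope with a finite Dini integral. It therefore suffices to treat the assumption on $Pr$.

Define the concave non-decreasing function
$$F(t)=1+\frac2{1-\lambda}\int_0^t\frac{\omega(s\vee R)}{s\vee R}\,\mathrm ds,$$
with $R$ so large that $F\leqslant2$. For $t\geqslant R$,
$$F(t)-F(\lambda t)\geqslant2\omega(t)\geqslant\omega(t)F(\lambda t). \tag{10}$$
Let $U(x)=F(\|x\|)$. Jensen's inequality gives $1/P(1/U)(y)\leqslant PU(y)\leqslant F(\lambda\|y\|+\sqrt d)$.

If $Pr(x)\leqslant1/2$, then $P(r\,PU)(x)\leqslant1\leqslant U(x)$. Otherwise the probability density $p(x,\cdot)\,r/Pr(x)$ is at most $2Cp(x,\cdot)$. The mean of $\|y\|$ under it is then at most $\lambda\|x\|+2C\sqrt d$. By Jensen's inequality and (10), far out,
$$P(r\,PU)(x)\leqslant Pr(x)\,F\big(\lambda^2\|x\|+(2C+1)\sqrt d\big)\leqslant\big(1+\omega(\|x\|)\big)F(\lambda\|x\|)\leqslant U(x).$$
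Lemma 2(ii) yields $g\leqslant cr$.

**Step 4: part (c).** Let $\bar\omega(t)=t^{-1}\int_t^{2t}\omega$. Then $\omega(2t)\leqslant\bar\omega(t)\leqslant\omega(t)$ and $|\bar\omega'(t)|\leqslant c/t$. The lower bound in (a) applies with
$$\ell(y)=(\|y\|\wedge1)\log\big(1+\bar\omega(\|y\|\vee1)\big)\geqslant0.$$
Let $n$ be the first index with $\|A^{2n}y\|<1$. Then $1\leqslant\|A^{2(n-i)}y\|\leqslant\underline\lambda^{-2i}$ for $1\leqslant i\leqslant n$, so
$$\Phi(y)\geqslant\sum_{i=1}^n\log\big(1+\omega(2\underline\lambda^{-2i})\big).$$
As $\|y\|\to\infty$ we have $n\to\infty$, and the series diverges because $J=\infty$. □

## D Proof of Corollary 1

In this section, constants depend only on the parameters listed in the corollary.

**Step 1: the upper bound in (a).** Apply Theorem 2 with $C=e^{Hd}$, so that $\log N\leqslant cd$. In (8), take the least $k$ with $\lambda^{4k}\leqslant\eta\wedge\frac12$. Then $e_k(y)\leqslant\eta\|y\|^2+d$, and (3) gives $\log g(y)\leqslant cd-\eta\|y\|^2/2$.

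**Step 2: the lower bound in (a).** Let $\xi\sim g\gamma$. We have $\mathsf{KL}(g\gamma,\gamma)\leqslant\log\|g\|_2^2\leqslant2\log N$. The entropy inequality for the function $\|y\|^2/4$ then gives
$$\mathbb E\|\xi\|^2\leqslant8\log N+2d\log2\leqslant cd.$$
The symmetric kernel $\kappa(x,y)=p(x,y)/\gamma(y)$ satisfies
$$\log\kappa(x,y)=x^\top A(I-A^2)^{-1}y-\tfrac12x^\top Bx-\tfrac12y^\top By+\text{const}.$$
By Jensen's inequality, $Pg(x)=\mathbb E\kappa(x,\xi)\geqslant\exp\mathbb E\log\kappa(x,\xi)$. Therefore
$$\frac1{V[g](y)}=\int\frac{\kappa(x,y)}{Pg(x)}\gamma(x)\,\mathrm dx\leqslant\exp\Big(\tfrac12\|A(I-A^2)^{-1}(y-\mathbb E\xi)\|^2+\tfrac12\mathbb E\,\xi^\top B\xi\Big).$$
Together with (3), this gives $\log g(y)\geqslant-c(d+\|y\|^2)$.

A point $z$ of the original space has standard coordinate $y=\Gamma^{-1/2}(z-m)+Am$. Hence $\|y\|^2\leqslant c\|\Sigma^{-1/2}(z-m)\|^2+2\|m\|^2$. It follows that $|\mathcal T_\infty\psi^*|\leqslant c(d+\|m\|^2)$. Subtracting $\mathcal T_\infty\psi^*$ from $\psi^*$ gives (2).

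**Step 3: part (b).** Let $G=g\wedge e^M$. Since $V[G]\leqslant V[g]$, we have $\rho/\rho_M\leqslant g/G$ on $\{\rho>0\}$. By Theorem 2(a), for some $c_1=c_1(C,\lambda)$ and all $q\geqslant1$,
$$\mathsf{KL}(\rho,\rho_M)\leqslant C\int(\log g-M)_+\,\gamma\leqslant Ce^{-qM}\|g\|_q^q\leqslant C\big(c_1q^{\alpha/2}e^{-M}\big)^q.$$
Take $q=(e^{M-1}/c_1)^{2/\alpha}$, which is at least $1$ when $M\geqslant M_0=1+\log c_1$. □

## E Auxiliary results

### E.1 Proof of Lemma 1

(i) Up to a Gaussian factor, $PG$ is an everywhere finite Laplace transform, so it is continuous. For the bound, restrict the integral defining $PG$ to a ball on which $\int G>0$.

(ii) We have $(I-A^2)^{-1}-B=I$. By (i), it follows that $p(y,x)/PG(x)\leqslant c\exp(-\|x\|^2/2+c\|x\|)$, uniformly for $y$ in a ball. Dominated convergence shows that $P(1/PG)$ is finite, positive and continuous. Monotonicity and homogeneity are immediate from the definition.

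(iii) Jensen's inequality gives $P(1/PG)\geqslant1/P^2G$ and $1/PG\leqslant P(1/G)$. □

### E.2 Proof of Lemma 2

**Step 1: a domination principle.** Let $\mathsf k>0$, and let $\pi_i(x,y)=f_i(x)\,\mathsf k(x,y)\,g_i(y)$, $i=1,2$, be probability densities with the same $x$-marginal. Denote their $y$-marginals by $m_1$ and $m_2$. Suppose that $g_1\leqslant tg_2$ on a set $E$ with $m_2(E)>0$, and that $m_1\leqslant m_2$ outside $E$. We claim that $g_1\leqslant tg_2$ almost everywhere.

Suppose instead that $F=\{g_1>tg_2\}\subset E^c$ has positive measure. For almost every $x$ under the common marginal, the integrals
$$a_i=\int_F\mathsf k(x,y)g_i(y)\,\mathrm dy,\qquad b_i=\int_{F^c}\mathsf k(x,y)g_i(y)\,\mathrm dy$$
are finite. They satisfy $a_1>ta_2$, $b_1\leqslant tb_2$ and $b_2>0$. Hence $a_1b_2>a_2b_1$, that is,
$$\pi_1(F\,|\,x)=\frac{a_1}{a_1+b_1}>\frac{a_2}{a_2+b_2}=\pi_2(F\,|\,x).$$
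Integrating over $x$ gives $m_1(F)>m_2(F)$, a contradiction.

**Step 2: the two applications.** For (i), apply the claim to $\pi_i=\gamma(x)p(x,y)G_i(y)/PG_i(x)$, with $E$ a large ball.

For (ii), consider
$$\pi_1=\frac{\gamma(x)p(x,y)}{U(x)}\cdot\frac{r(y)}{P(1/U)(y)},\qquad\pi_2=\frac{\gamma(x)p(x,y)}{Pg(x)}\,g(y).$$
Both have $y$-marginal $r\gamma$. Their $x$-marginals are $\gamma\,P(r/P(1/U))/U$ and $\gamma$, and the first is at most the second far out. On a large ball, $1/U\leqslant t/Pg$ for some $t$, by continuity. The claim, with $x$ and $y$ exchanged, gives $Pg\leqslant tU$. By (3), $g\leqslant t\,r/P(1/U)$. □
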